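# One Clause Too Many: Tight Quasi-Polynomial Bounds for Sequential Constraint Layers over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential neurosymbolic layers such as CASPER guarantee logical constraints by compiling them into signed clauses that exclude every dead end. For $n$ variables with at most $k$ values and conflict width $w$, adding $O(nk^w)$ clauses is enough. We show that one extra constraint can destroy this bound. Let $w\ge2$ and $k\ge2^{13}$, and let $n\ge w^2$ be large, with $k^w\ge(\log n)^{76}$. We construct constraints of conflict width at most $w$, and one further clause, whose union is satisfiable but needs $k^{\Omega(w\log n)}$ compiled clauses under every variable ordering and every compiler. A matching upper bound holds for all constraints of incidence treewidth $O(w)$, and at conflict width 1 there is no blow-up. The gap can persist with auxiliary variables: for each fixed $\varepsilon>0$, some polynomial-size constraint sets with $N$ variables and incidence treewidth at most 4 need $N^{\Omega(\log N)}$ clauses even with $N^{1-\varepsilon}$ auxiliary bits. For unsatisfiable Boolean formulas, we show that ordered (Davis–Putnam) resolution has no fixed-parameter size bound in incidence treewidth.

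## 1 Introduction

A layer that fixes its outputs one at a time must never make a choice that cannot be completed. CASPER, introduced by Konathala, Andolfi and Giunchiglia [1], ensures this by compiling its constraints with signed resolution. Their Theorem 5 bounds the cost in terms of the *conflict width*, whose minimum over orderings is the treewidth of the interaction graph.

This parameter treats long clauses harshly. A single requirement such as "at least one label is present" raises it to $n-1$. The usual remedy is *incidence treewidth*, which grows by at most one per added clause. Dynamic programming and circuit compilation both handle an extra clause with one extra bit of state. It is therefore natural to expect the same of a sequential layer, given a good ordering or a better compiler.

We prove that this expectation is false, and we determine the true cost up to a constant in the exponent (Table 1). Our main lower bound concerns the layer itself. It allows any ordering, any entailed clauses and unlimited compilation time.

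**Table 1:** Worst-case number of compiled clauses under the best ordering, for $r$ input clauses. The lower bounds assume condition (1) of Section 3.2, with $w=t-2$ in the last row.

| Constraints | Clauses | Source |
|---|---|---|
| Conflict width $w$ | $r+O(nk^w)$ | [1] |
| Conflict width 1, plus one clause | at most $r+2n$ | Theorem 1 |
| Conflict width $w\ge2$, plus one clause | $r+k^{\Theta(w\log n)}$ | Theorems 1, 2 |
| Incidence treewidth $t\ge4$ | $r+k^{\Theta(t\log n)}$ | Theorems 1, 2 |

For $w=2$ and $k=n$, this gives constraints on which the circuits used by Semantic Probabilistic Layers [2] have polynomial size, while every CASPER layer has size $n^{\Omega(\log n)}$. Theorem 3 extends the lower bound, for disjoint copies of these constraints, to encodings with auxiliary variables. Theorem 4 treats resolution on unsatisfiable Boolean formulas.

## 2 Problem Definition

**Notation.** Logarithms are binary unless a base is shown. A *box* is a Cartesian product of sets. We write $T_H$ for the complete binary tree with $2^H-1$ vertices, $v^\uparrow$ for the parent of $v$, and $\partial U$ for the edges with exactly one end in $U$.

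**Setting.** The variables $Y_1,\dots,Y_n$ have domains of size at most $k$, where $n,k\ge2$. A *signed clause* is a disjunction of literals $S:Y_i$, each meaning $Y_i\in S$. The assignments that falsify a clause form a box. A *solution* of a clause set $\Pi$ satisfies all its clauses.

The *interaction graph* joins variables that share a clause. The *conflict width* along an ordering $d$ is the induced width of this graph along $d$. When no ordering is named, we mean the minimum over $d$. The *incidence treewidth* is the treewidth of the bipartite graph that joins each clause to its variables. If $\Pi$ has conflict width $w$, then $\Pi\cup\{C\}$ has incidence treewidth at most $w+2$ for every clause $C$.

A *dead end* is an assignment to a prefix of $d$ that extends to no solution.

**Definition 1 (Compilation).** A *compilation* of a satisfiable set $\Pi$ along $d$ is a set $\Psi$ of signed clauses with the same solutions, such that every dead end on a prefix $P$ falsifies a clause of $\Psi$ whose variables lie in $P$. We write $\mathrm{size}(\Pi)$ for the minimum of $|\Psi|$ over all orderings and compilations.

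This is exactly what CASPER's inference step requires. At each step it chooses among the values that falsify no fully assigned clause. With a compilation, it never gets stuck and its possible outputs are exactly the solutions. Conversely, a clause set with these two properties is a compilation, because a one-hot prediction steers the layer to any prefix assignment that the clauses permit. In particular, the routine COMPILE of [1] returns a compilation.

**Example 1.** Take $U_i,U_i'\in\{0,\dots,s-1\}$ and Boolean flags $F_i$ for $i=1,\dots,p$. Impose $F_i\Rightarrow U_i>U_i'$ and the clause $F_1\vee\dots\vee F_p$. Define
$$\mathcal D=\{(\mathbf u,\mathbf u'):\mathbf u=\mathbf u'\},$$
$$\mathcal N=\{(\mathbf u,\mathbf u'):u_i>u_i'\text{ for one }i,\text{ and }u_j=u_j'\text{ for all }j\ne i\}.$$
If the flags come last, the points of $\mathcal D$ are dead ends and those of $\mathcal N$ are not. A box containing two points of $\mathcal D$ contains a point of $\mathcal N$: start from one of them and, at an index where they differ, use the larger value for $u_i$ and the smaller for $u_i'$. This ordering therefore needs $s^p$ clauses. The ordering $U_1;U_1';F_1;U_2;\dots$ is cheap.

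**Goal.** We seek constraints of small conflict width, plus one clause, for which *every* ordering runs into Example 1.

## 3 The Cost of One Clause

We begin with upper bounds. We then give the construction for a single clause and extend it in two directions.

### 3.1 Upper Bounds

**Theorem 1 (Upper bounds).**

(i) If $\Pi$ has $r$ clauses and conflict width at most 1, and $\Pi\cup\{C\}$ is satisfiable, then $\mathrm{size}(\Pi\cup\{C\})\le r+2n$.

(ii) If $\Pi$ is satisfiable and has $r$ clauses and incidence treewidth $t$, then $\mathrm{size}(\Pi)\le r+n\,k^{(t+1)(\log n+1)+1}$.

Appendix B has the proof. The factor $\log n$ in (ii) comes from replacing a tree decomposition by a path decomposition. We show next that it cannot be avoided.

### 3.2 Single Clause Case

For a sufficiently large absolute constant $n_0$, we assume
$$w\ge2,\qquad k\ge2^{13},\qquad n\ge\max\{n_0,w^2\},\qquad k^w\ge(\log n)^{76}.\tag{1}$$
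Throughout, $\gamma>0$ is a sufficiently small absolute constant.

**Theorem 2 (One clause).** Assume (1). There are a set $\Pi$ of at most $nk^{w+1}$ signed clauses and a clause $C$, on at most $n$ variables with at most $k$ values each, such that $\Pi$ has conflict width at most $w$, the set $\Gamma=\Pi\cup\{C\}$ is satisfiable, and
$$\mathrm{size}(\Gamma)\ge k^{\gamma w\log n}.$$

The constraints distribute a fixed supply of tokens over a tree. A variable may mark a nearby vertex that holds a token, and $C$ asks for at least one mark. If nothing has been marked yet, the layer must keep a token within reach of the unassigned variables. To do so it must inspect the boundary of that region.

**Variables.** Fix integers $q,m\ge1$, $s\ge2$ and $H$ with
$$m\le s^{2q-1},\qquad H\ge120m.\tag{2}$$
For a vertex $v$ of $T_H$, let $\Lambda(v)$ be the subtree formed by $v$, its children and its grandchildren. It has at most 7 vertices and 6 edges. The *block* of $v$ consists of variables $Y_{v,1},\dots,Y_{v,q}$. A value of $Y_{v,j}$ is a record containing:

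- a *mark*, which is a vertex of $\Lambda(v)$ or the symbol $\bot$;
- a *share* $A_{v,j}(e)\in\{0,\dots,s-1\}$ for each edge $e$ of $\Lambda(v)$;
- a *digit* $D_{v,j}(e)\in\{0,\dots,s^2-1\}$ for each edge $e$ from $v$ to a child.

Each domain has at most $8s^{10}$ values.

**Constraints.** The *flow* on an edge $e$ from $v$ to a child is the integer
$$x_e=\sum_{j=1}^q s^{2(j-1)}D_{v,j}(e)+\sum_{j=1}^qA_{v,j}(e)-\sum_{j=1}^qA_{v^\uparrow,j}(e),\tag{3}$$
where the last sum is omitted if $v$ is the root. The *surplus* $\sigma(v)$ is the flow entering $v$ from above minus the flows to its children. The flow entering the root is the constant $m(s-1)$.

The constraint at $v$ requires $\sigma(v)\ge0$, and it requires $\sigma(v)\ge1$ if some variable marks $v$. It involves only the blocks of $v$, its parent and its grandparent. The set $\Pi$ has one clause for each violating assignment to these blocks. The clause $C$ says that some variable has a mark other than $\bot$.

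Ordering the blocks from the root downwards shows that $\Pi$ has conflict width at most $3q-1$. Setting all digits and shares to zero and marking only the root gives a solution of $\Gamma$.

The analysis uses a known property of binary trees, in the following form.

**Lemma 1 (Large boundary).** Let $L\ge1$. If a vertex set $U$ of $T_H$ satisfies $\bigl||U|-2^H/3\bigr|\le L$, then $|\partial U|\ge(H-\log(12L))/8-1$.

**Lemma 2 (Every ordering contains Example 1).** Assume (2) and let $p=qm$. For every ordering of the variables of $\Gamma$, there are a prefix $P$, an assignment $\alpha$ to $P$, and $2p$ shares in distinct variables of $P$ with the following property. Let $\alpha[\mathbf u,\mathbf u']$ be $\alpha$ with these shares set to $(\mathbf u,\mathbf u')$. Then $\alpha[\mathbf u,\mathbf u']$ is a dead end for every point of $\mathcal D$, and it extends to a solution for every point of $\mathcal N$.

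Appendices C and D prove the lemmas. By the argument of Example 1, they give $\mathrm{size}(\Gamma)\ge s^{qm}$. Appendix E chooses the parameters and derives Theorem 2 and the following consequences.

**Corollary 1.**

(i) For $w=2$ and $k=n$, the set $\Gamma$ has polynomially many clauses and incidence treewidth at most 4, but $\mathrm{size}(\Gamma)=n^{\Theta(\log n)}$.

(ii) Fix $k=2^{13}$. If $\mathrm{size}(\Pi)\le f(t)(n+r)^{O(1)}$ for all satisfiable $\Pi$ of incidence treewidth at most $t$, then $f(t)\ge2^{2^{\Omega(t)}}$.

Circuits do not pay this price. Run the usual dynamic program on a tree decomposition of $\Pi$, with one extra bit recording whether the current subtree satisfies $C$. This gives a smooth, deterministic, structured-decomposable circuit for $\Gamma$ of size $nk^{O(w)}$, which is the form used in [2].

### 3.3 Auxiliary Variables

A user may change the encoding as well as the ordering. A *$b$-bit extension* of a constraint set is any set of signed clauses on the original variables and some auxiliary ones such that:

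- the auxiliary variables have at most $2^b$ joint values;
- its solutions project onto exactly the original solutions.

The auxiliary variables may appear anywhere in the ordering.

For one long clause, a single auxiliary variable naming a satisfied literal removes the factor $\log n$. We show that independent long clauses cannot all share a small amount of such help.

**Theorem 3 (Auxiliary variables).** Assume (1) and let $b\ge1$ be an integer. The union of $bkn$ disjoint copies of $\Gamma$ has incidence treewidth at most $w+2$ and at most $N=bkn^2$ variables. Every $b$-bit extension $\Gamma'$ of this union satisfies $\mathrm{size}(\Gamma')\ge k^{\gamma w\log n}$.

Appendix F has the proof. For fixed $\varepsilon>0$, take $w=2$, $k=n$ and $b=n^{\lceil3/\varepsilon\rceil}$. Then $b\ge N^{1-\varepsilon}$, and the bound is $N^{\Omega(\log N)}$.

This number of bits is nearly the largest possible. With at most $N$ bits, we can record at each tree vertex whether a variable in its subtree carries a mark. The conflict width then becomes $O(w)$, and the bound of [1] applies.

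### 3.4 Boolean Case

On Boolean variables, COMPILE generates all the resolvents of the Davis–Putnam procedure. For an unsatisfiable input, these contain an *ordered refutation*. This is a resolution refutation in which, on every path from an input clause to the empty clause, the resolved variables occur in the reverse of one fixed ordering. For this model we need no relation between the width and $n$.

**Theorem 4 (Ordered resolution).** For every $q\ge3$ and infinitely many $n$, there is an unsatisfiable CNF on $n$ Boolean variables with the following properties. It consists of at most $2^{3q+1}n$ clauses of conflict width at most $3q$, plus one clause. Every ordered refutation of it, along any ordering, has at least $n^{(q-2)/10}$ clauses.

Appendix G has the proof. It follows that ordered resolution has no size bound $f(t)n^{O(1)}$ in the incidence treewidth $t$. The same formulas have regular refutations of size $f(q)n^2$ by a theorem of Calì and Razgon [3], so the cost is due to the fixed ordering.

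## 4 Related Work

Compilations are the backtrack-free representations of Freuder [4]. Adaptive consistency and directional resolution compute them at a cost exponential in the induced width [5, 6], and [1] transfers this bound to signed clauses. Theorem 1(ii) adapts known Boolean arguments based on incidence pathwidth [7, 8]. We include it to show tightness.

The closest lower bounds concern decision diagrams. Razgon [9] used the logarithmic boundaries of binary trees against OBDDs, and we borrow that idea. Calì and Razgon [10] show that one long clause rules out fixed-parameter size for structured Decision DNNF, and that two do so for OBDDs with decomposable conjunctions. These bounds do not transfer to compilations, whose clauses may reread any earlier variable. For example, their one-clause instance is a monotone 2-CNF plus an all-negative clause, which is already a compilation along every ordering. We know of no earlier superpolynomial lower bound for backtrack-free clause sets at bounded incidence treewidth.

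Szeider asked whether resolution has fixed-parameter size in incidence treewidth (see [3]). Upper bounds for special cases and for weighted variants appear in [3, 7, 11]. Theorem 4 answers the question negatively for ordered resolution only. Its use of a clause at the boundary of a prefix follows earlier lower bounds for that system [12, 13].

Splitting long clauses with auxiliary variables is standard; see Mengel and Wallon [14]. Theorem 3 combines a random restriction with the coding lemma of Paturi, Pudlák and Zane [15]. Emdin et al. [16] used that lemma to trade auxiliary variables against clauses in encodings of parity.

## 5 Conclusions

Conflict width cannot be replaced by incidence treewidth in CASPER's compilation bound, whichever compiler and ordering are used. Under condition (1), one extra clause changes the worst-case exponent from $O(w)$ to $\Theta(w\log n)$. The effect begins exactly at conflict width 2. Avoiding it for all constraints of bounded incidence treewidth takes $N^{1-o(1)}$ auxiliary bits or a different inference step.

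## A Limitations

The results are asymptotic worst-case bounds with large, unoptimised constants. They do not contradict the experiments of [1]. For satisfiable constraints with both $k$ and $w$ fixed, we do not determine the optimal exponent of $n$. The lower bounds apply to layers built from signed clauses along a fixed ordering. They do not cover orderings chosen during inference.

## B Proof of Theorem 1

**(i)** Order the variables so that the conflict width is at most 1. We show by downward induction that the projection of the solutions onto $Y_1,\dots,Y_i$ is defined by the clauses of $\Pi$ on these variables, some added unary clauses, and one clause $C_i$. Initially $C_n=C$.

For $i\ge2$, the variable $Y_i$ shares clauses of $\Pi$ with at most one earlier variable $X$. If there is none, take $X=Y_1$. Let $R(x)$ be the set of values of $Y_i$ allowed, when $X=x$, by the current clauses on $Y_i$ other than $C_i$. Write $C_i=C'\vee(S:Y_i)$, where $S$ may be empty. A value of $Y_i$ satisfying these clauses and $C_i$ exists exactly when both
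$$\{x:R(x)\neq\emptyset\}:X\qquad\text{and}\qquad C_{i-1}=C'\vee\bigl(\{x:R(x)\cap S\ne\emptyset\}:X\bigr)$$
hold. Each step adds two entailed clauses. The clauses of all stages together form a compilation of size at most $r+1+2(n-1)$.

**(ii)** An induced subgraph of the incidence graph with $\nu$ variables has a set of at most $t+1$ vertices whose removal leaves at most $\nu/2$ variables in each component. Decompose the components recursively, concatenate their path decompositions, and add the separator to every bag. A component without variables is a single clause. This gives a path decomposition with bags of size at most $\beta=(t+1)(\log n+1)+1$.

Order the variables by their first bag. Let $P$ be a proper prefix, and let $B$ be the first bag of the next variable. Call a clause *unfinished* if it has a variable outside $P$. An unfinished clause that is not in $B$ occurs only in bags after $B$. Its variables in $P$ also occur at or before $B$, so they belong to $B$.

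Call an assignment $\alpha$ to $P$ *bad* if no extension satisfies all unfinished clauses. Let $J(\alpha)$ be the set of unfinished clauses in $B$ that $\alpha$ does not satisfy. If $\alpha$ is bad, then so is every $\alpha'$ that agrees with $\alpha$ on $B\cap P$ and has $J(\alpha')\supseteq J(\alpha)$. These assignments $\alpha'$ form a box, so one entailed clause on $P$ excludes them.

The box is determined by $\alpha|_{B\cap P}$ and $J(\alpha)$, so at most $k^{\beta}$ clauses arise for each prefix. Every dead end is bad or falsifies a clause of $\Pi$ on $P$. Adding these clauses to $\Pi$ therefore gives a compilation. ∎

## C Proof of Lemma 1

Let $V_v$ be the vertex set of the full subtree rooted at $v$, and let $o$ be the root. Then
$$\mathbf 1_U=\mathbf 1_U(o)\,\mathbf 1_{V_o}+\sum_{v\ne o}\bigl(\mathbf 1_U(v)-\mathbf 1_U(v^\uparrow)\bigr)\mathbf 1_{V_v}.$$
Hence $|U|$ is a signed sum of at most $|\partial U|+1$ numbers of the form $2^a-1$.

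For an integer $x$, define $\phi(x)=\sum_{j\ge1}\mathrm{dist}(x/2^j,\mathbb Z)$. This function is even and subadditive, and $\phi(2^a)=1$ for all $a\ge0$. Thus $\phi(|U|)\le2(|\partial U|+1)$.

If $\log(12L)\le j\le H$, then $|U|/2^j$ is within $1/12$ of $2^{H-j}/3$, which is at distance $1/3$ from $\mathbb Z$. Each such $j$ contributes at least $1/4$, so $\phi(|U|)\ge(H-\log(12L))/4$. Comparing the two bounds gives the claim. ∎

## D Proof of Lemma 2

**The prefix.** For a prefix $P$, call a vertex *open* if its block has a variable outside $P$. Let $U$ be the union of the vertex sets of $\Lambda(v)$ over all open $v$.

As $P$ shrinks one variable at a time, $U$ grows from the empty set to the whole tree, by at most 7 vertices per step. Fix $P$ with $\bigl||U|-2^H/3\bigr|\le7$. By Lemma 1 and (2),
$$|\partial U|\ge(H-15)/8\ge11m+2.$$

By (3), $x_e$ depends on the block of $v$ only if $e$ lies in $\Lambda(v)$. If $v$ is open, both ends of such an edge are in $U$. So every block that determines a flow on $\partial U$ lies entirely in $P$.

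**The shares.** Discard from $\partial U$ the at most two edges at the root. Each remaining flow depends on two blocks, and each block affects at most six flows. Each edge therefore shares a block with at most ten others. Choose greedily $e_1,\dots,e_m\in\partial U$ whose pairs of blocks are disjoint. Let $a_i$ be the end of $e_i$ in $U$, and let $\bar a_i$ be the other end.

Place $s-1$ tokens on each $\bar a_i$, and let $x_e^0$ be the number of tokens below $e$. By (2), $0\le x^0_e\le m(s-1)<s^{2q}$. Let $\bar\alpha$ be the total assignment whose digits encode $x^0$, whose shares are zero and whose marks are $\bot$. Under $\bar\alpha$, each surplus equals the number of tokens on that vertex. Let $\alpha$ be the restriction of $\bar\alpha$ to $P$.

For $i\le m$ and $j\le q$, select the pair of shares $A_{v,j}(e_i)$ and $A_{v^\uparrow,j}(e_i)$, where $v$ is the upper end of $e_i$. If $a_i$ is the lower end, call them $u_{ij}$ and $u'_{ij}$ respectively. Otherwise swap the names. These $2p$ shares lie in distinct variables of $P$. By (3), passing from $\bar\alpha$ to $\bar\alpha[\mathbf u,\mathbf u']$ moves $\sum_j(u_{ij}-u'_{ij})$ tokens from $\bar a_i$ to $a_i$ for each $i$.

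**Points of $\mathcal D$.** Suppose that a solution extends $\alpha[\mathbf u,\mathbf u]$. Its flows on $\partial U$ equal $x^0$. The sum $\sum_{v\in U}\sigma(v)$ depends only on these flows, so it equals the number of tokens placed in $U$, which is zero. All surpluses are nonnegative, so they vanish on $U$ and no vertex of $U$ is marked.

Variables outside $P$ can mark only vertices of $U$, and variables in $P$ have mark $\bot$. Hence $C$ is false, a contradiction.

**Points of $\mathcal N$.** Here $\bar\alpha[\mathbf u,\mathbf u']$ moves between $1$ and $s-1$ tokens from a single $\bar a_i$ to $a_i$. All surpluses remain nonnegative, and $\sigma(a_i)\ge1$. Since $a_i\in U$, some variable outside $P$ is able to mark $a_i$. Setting that mark gives a solution extending $\alpha[\mathbf u,\mathbf u']$. ∎

## E Proof of Theorem 2 and Corollary 1

Let $s\ge2$ be the largest integer with $8s^{10}\le k$, and set
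$$q=\lfloor(w+1)/3\rfloor,\qquad H=\lfloor\log(n/q)\rfloor,\qquad m=\lfloor H/120\rfloor.$$
We have $k<8(s+1)^{10}\le s^{19}$ and $q\ge w/4$. By (1),
$$s^{2q-1}\ge s^q\ge k^{w/76}\ge\log n\ge m,$$
so (2) holds. Since $q\le\sqrt n$, we also have $m=\Omega(\log n)$, and $m\ge4$ for large $n_0$.

The construction has at most $n$ variables. The set $\Pi$ has at most $nk^{3q}\le nk^{w+1}$ clauses and conflict width at most $3q-1\le w$.

Take any compilation of $\Gamma$ and apply Lemma 2 to its ordering. The selected shares lie in distinct variables. Hence, for each compiled clause on $P$, the pairs $(\mathbf u,\mathbf u')$ for which $\alpha[\mathbf u,\mathbf u']$ falsifies it form a box. These boxes cover $\mathcal D$ and avoid $\mathcal N$. By Example 1, each contains at most one point of $\mathcal D$. Therefore
$$\mathrm{size}(\Gamma)\ge s^{qm}\ge k^{wm/76}=k^{\Omega(w\log n)}.$$

Corollary 1(i) follows from this bound and Theorem 1(ii). For part (ii), let $w=t-2$ be large and take $n=2^{\lfloor k^{w/76}\rfloor}$. Then (1) holds, and $\Gamma$ has at most $n^2$ variables and clauses in total. Thus $f(t)\ge n^{13\gamma w-O(1)}\ge n=2^{2^{\Omega(t)}}$. ∎

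## F Proof of Theorem 3

Keep the parameters of Appendix E, and let $p=qm$. We first need a robust form of Example 1.

**Lemma 3.** If at most $s^{p/2}/2$ boxes cover $\mathcal D$, then they cover at least a fraction $1/(4s)$ of $\mathcal N$.

*Proof.* A box meets $\mathcal D$ in a set $\{(\mathbf u,\mathbf u):\mathbf u\in I_1\times\dots\times I_p\}$. Call the box *thick* if $|I_i|\ge2$ for at least $p/2$ indices. Any other box contains at most $s^{p/2}$ points of $\mathcal D$. So thick boxes cover at least $s^p/2$ points of $\mathcal D$.

For each such point $(\mathbf u,\mathbf u)$, fix a thick box containing it. For each $i$ with $|I_i|\ge2$, choose another value in $I_i$, and replace the $i$th pair by the larger and the smaller of the two values. The result lies in the box and in $\mathcal N$.

Each point of $\mathcal N$ arises from at most two pairs $(\mathbf u,i)$. Hence at least $ps^p/8$ points are covered, out of $|\mathcal N|=ps^p(s-1)/2$. ∎

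We also use the coding lemma.

**Lemma 4 ([15]).** Let $F$ be a Boolean CNF on $\ell$ variables with clauses of length at most $W$, where $W\ge1$. For a solution $x$, let $I(x)$ count the single-variable flips that falsify $F$. Then $\sum_{x\models F}2^{I(x)/W}\le2^\ell$.

Let $c=bkn$. Let $\Psi$ be a compilation of a $b$-bit extension of $c$ copies of $\Gamma$. Suppose for a contradiction that $M=|\Psi|\le s^{p/2}/2$.

**Step 1: resampling one copy often invalidates the auxiliary values.** Apply Lemma 2 to the ordering induced on copy $j$, obtaining $\alpha_j$. Let $P_j$ be a prefix of the whole ordering that meets copy $j$ in the prefix given by the lemma.

For each $\xi\in\mathcal N$, fix a solution of copy $j$ extending $\alpha_j[\xi]$. Every $\boldsymbol\xi\in\mathcal N^c$ then determines a solution $y(\boldsymbol\xi)$ of the union. Fix auxiliary values $z(\boldsymbol\xi)$ such that $(y(\boldsymbol\xi),z(\boldsymbol\xi))$ satisfies $\Psi$.

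Fix $\boldsymbol\xi$ and $j$, and obtain $\boldsymbol\xi'$ by resampling $\xi_j$ uniformly. We claim that
$$\Pr\bigl[(y(\boldsymbol\xi'),z(\boldsymbol\xi))\not\models\Psi\bigr]\ge\frac1{4s}.\tag{4}$$

To see this, assign the variables of $P_j$ outside copy $j$ as in $(y(\boldsymbol\xi),z(\boldsymbol\xi))$, and assign those inside copy $j$ as in $\alpha_j[\mathbf u,\mathbf u']$. Each clause of $\Psi$ on $P_j$ is falsified on a box of pairs $(\mathbf u,\mathbf u')$. Every point of $\mathcal D$ gives a dead end, because copy $j$ cannot be completed. So these boxes cover $\mathcal D$, and Lemma 3 gives (4).

**Step 2: restriction to a Boolean cube.** Independently for each $j$, draw two independent uniform points $\xi_j^0,\xi_j^1\in\mathcal N$, and put $j$ into a set $J$ with probability $1/2$. For $x\in\{0,1\}^J$, let $\boldsymbol\xi(x)$ have coordinate $\xi_j^{x_j}$ for $j\in J$, and $\xi_j^0$ otherwise. For each auxiliary value $z$, the condition $(y(\boldsymbol\xi(x)),z)\models\Psi$ is a Boolean CNF $F_z$ in $x$.

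Consider one clause of $\Psi$. Its literals on the original variables are all false exactly when $\boldsymbol\xi$ lies in some product $B_1\times\dots\times B_c\subseteq\mathcal N^c$. Say that the clause *survives* if this product contains some $\boldsymbol\xi(x)$. Only surviving clauses contribute to the formulas $F_z$.

The Boolean clause contributed has length $\omega$, the number of $j\in J$ for which exactly one of $\xi^0_j,\xi^1_j$ lies in $B_j$. With $\pi_j=|B_j|/|\mathcal N|$,
$$\mathbb E\bigl[\mathbf 1_{\text{survives}}(3/2)^\omega\bigr]=\prod_j\Bigl(\tfrac12\pi_j+\tfrac12\bigl(\pi_j^2+3\pi_j(1-\pi_j)\bigr)\Bigr)=\prod_j(2\pi_j-\pi_j^2)\le1.$$
Let $W$ be the largest length of a surviving clause, or $0$ if none survives. Then $\mathbb E(3/2)^W\le M+1$. Jensen's inequality gives
$$\mathbb E\,W\le\log_{3/2}(M+1)\le p\log s.$$

**Step 3: counting.** Let $I(x)$ be as in Lemma 4 for the formula $F_{z(\boldsymbol\xi(x))}$, which $x$ satisfies. If $W\ge1$, summing Lemma 4 over the at most $2^b$ values of $z$ gives $\mathbb E_x2^{I(x)/W}\le2^b$ for uniform $x$. Hence $\mathbb E_xI(x)\le bW$. This also holds if $W=0$, since then $I=0$.

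Given $J$ and $x$, the point $\boldsymbol\xi(x)$ is uniform. For $j\in J$, the unused sample $\xi_j^{1-x_j}$ is uniform and independent of it. By (4), the overall expectation of $I(x)$ is at least $(c/2)/(4s)$. Therefore
$$c\le8s\,b\,p\log s<bkn,$$
since $8s\log s\le k$ and $p<n$. This contradicts the choice of $c$.

We conclude that $M>s^{p/2}/2\ge s^{p/4}=k^{\Omega(w\log n)}$. ∎

## G Proof of Theorem 4

**The formula.** Give each edge of $T_H$ its own $q$ Boolean variables. Their sum modulo 3 is the *state* of the edge: unoriented (0), downward (1) or upward (2). Give each vertex $v$ a flag $F_v$.

A vertex is *violated* if no edge points away from it, although its flag is set or some edge points to it. For each $v$, include one full-length clause for every violating assignment to its flag and the variables of its incident edges. There are at most $3q+1$ such variables. These sets of variables form a tree decomposition, so the clauses have conflict width at most $3q$.

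Finally, add the clause $\bigvee_vF_v$. In a solution, following the arrows from a flagged vertex would give an infinite walk in a finite tree that never reverses an edge. So the formula is unsatisfiable.

**Boundary clauses.** Fix an ordered refutation, a prefix $P$ of its ordering, and an assignment $\rho$ to $P$. Start at the empty clause. While the current clause is a resolvent on a variable of $P$, move to the premise falsified by $\rho$. We stop at a clause $K_\rho$ on $P$ that is falsified by $\rho$ and whose derivation resolves no variable of $P$.

Say that $\rho$ *exposes* $v$ if some total extension of $\rho$ sets a flag and violates only $v$. That extension falsifies $K_\rho$, so by soundness the derivation of $K_\rho$ uses a clause of $v$. It follows that $K_\rho$ contains every variable of $v$'s clauses that lies in $P$. Also, two assignments that disagree on a variable of $K_\rho$ cannot both falsify it.

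Call an edge *hidden* if it has a variable outside $P$. Choose one such variable. Since $q-1\ge2$, we can fix the others so that the chosen variable switches the edge between any two prescribed states.

The hidden edges divide the vertices into connected components. A component is *live* if one of its flags lies outside $P$. Let $U$ be the union of the live components, and put $L=qH$.

**Case 1: for some prefix, a non-live component $Q$ has more than $L$ vertices.** Let each edge inside $Q$ switch between downward and upward. Make all other edges unoriented, and clear all flags outside $Q$. Give the flags of $Q$ any nonzero pattern. This defines $\rho$.

For any $v\in Q$, orienting all edges inside $Q$ towards $v$ violates only $v$. So $\rho$ exposes all of $Q$, and $K_\rho$ contains every flag of $Q$. Varying the pattern gives at least $2^{|Q|}-1\ge2^{qH}$ distinct clauses.

**Case 2: non-live components always have at most $L$ vertices.** Removing one variable from the prefix adds at most one non-live component to $U$. So some prefix has $\bigl||U|-2^H/3\bigr|\le L$. For $H$ large in terms of $q$, Lemma 1 gives $|\partial U|\ge H/9$. No edge of $\partial U$ is hidden.

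In each live component, choose a *source* whose flag is outside $P$. Let each edge inside the component switch between unoriented and pointing away from the source. Make all other edges unoriented, and clear all flags in $P$. On each edge of $\partial U$, use any of the at least $2^{q-2}$ encodings of the unoriented state. This defines $\rho$.

For $v\in U$, set only the flag of its source, and orient only the path from that source to $v$. This violates only $v$. So $\rho$ exposes all of $U$, and $K_\rho$ contains all variables of the edges in $\partial U$. Varying the encodings gives at least $2^{(q-2)H/9}$ distinct clauses.

For large $H$ we have $n\le(q+1)2^H\le2^{10H/9}$. In both cases the refutation has at least $n^{(q-2)/10}$ clauses. ∎
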